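# LEATHER (Reprise): An Elementary Proof of the Adaptation Bound for Text-Generation in Dialogue

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for dialogue generation under data-shift can be hard to check. For example, the adaptation bound of Sicilia and Alikhani (2022) controls the change in dialogue quality by a discrete energy statistic, and its proof passes through several pages of Fourier analysis. We show that none of this analysis is needed. Energy is a combination of three collision probabilities, and each of these is an inner product. Up to the error terms already in the bound, test divergence is an inner product too. The Cauchy–Schwarz inequality then gives the full theorem, with no auxiliary lemmas and no limits. The same argument slightly sharpens the bound, and an example shows the sharper form is attained.

## 1 Introduction

A dialogue system is seldom evaluated in the environment where it was trained. Its users change, and so do the modules on which its generator depends. Since human evaluation is expensive, it is valuable to bound the resulting loss of quality using the generated text itself.

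The LEATHER framework of Sicilia and Alikhani (2022) offers such a bound. Its main theorem compares errors in two environments through the *discrete energy distance* between clustered dialogues. The original proof embeds the clusters in $\mathbb R^d$, establishes a Parseval-type identity for characteristic functions, and evaluates a $d$-fold trigonometric integral in a limit.

*This paper aims to prove the same theorem with nothing beyond the triangle and Cauchy–Schwarz inequalities.* It is organized as follows:

1. In Sections 3 and 4, we state the theorem and explain the simplification.
2. In Section 5, we give two examples. They show that the constant cannot be lowered and that the independence assumption cannot simply be dropped.
3. In Appendix A, we give the complete three-step proof. It covers both the dialogue version (Thm. 4.1 of Sicilia and Alikhani) and the general version (their Thm. B.1).

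## 2 Related Works

**Adaptation Bounds.** Comparing source and target errors through a predictor that does well on both is the method of Ben-David et al. (2010); see also Mansour et al. (2009). Versions based on maximum mean discrepancy (MMD; Gretton et al., 2012) are surveyed by Redko et al. (2020). Breitholtz and Johansson (2023) state one in terms of an expected pointwise loss, much like our vector $w$ below. Sicilia and Alikhani (2022) add coarsening and unobserved test effects, and later apply their framework to equitable text (Sicilia and Alikhani, 2023). Their original proof is the only proof of their bound that we know of. We keep its intermediate quantities and its use of Cauchy–Schwarz, and we remove all three of its lemmas.

**Energy and Kernels.** Székely and Rizzo (2013) study Euclidean energy distance through characteristic functions, and the original proof follows their approach. Sejdinovic et al. (2013, Thm. 22) identify the energy distance of a semimetric of negative type with twice a squared MMD. Specializing their result to the 0–1 metric would give another route to the bound, by way of kernel embeddings. Energy for categorical data also appears in recent work on language models (arXiv:2612.44975, Example 2.3). Our argument needs no kernel theory.

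**Collision Statistics.** In distribution testing, Batu et al. (2013), extending Goldreich and Ron (2000), estimate squared Euclidean distance from self- and cross-collision probabilities. Our Eq. (4) is the identity behind their estimator. We claim no novelty for this identity or for the inequalities we use. Our contribution is the short proof they yield.

## 3 The Framework

We recall only the parts of LEATHER that the theorem needs. Throughout, functions are taken to be measurable, so that the expectations are defined.

**Dialogues and Tests.** Let $\mathcal D$ be a set of dialogues. A context and a human dialogue $(C,D)$ are drawn from a **goal distribution** $\mathbb G$. Dialogues are scored by **test functions** $h_\ell:\mathcal D\times\mathcal U\to[0,1]$ for $\ell\in[L]$. The second argument is a random effect $U\sim\mathbb U$, such as the choice of annotator.

**Environments and Test Divergence.** An **environment** $\mathsf E$ sends parameters $\theta$ and a context to a distribution over dialogues. For $\hat D\sim\mathsf E(\theta,C)$, the **test divergence** is

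$$\mathbf{TD}^\ell_{\mathsf E}(\theta)=\mathbf E\big[|h_\ell(D,U)-h_\ell(\hat D,U)|\big].$$

The problem is to bound this quantity in a target environment $\mathsf T$, given its value in a source environment $\mathsf S$.

## 4 The Adaptation Bound under Data-Shift

### 4.1 Statement

**Energy and Coarsening.** Both definitions are from Sicilia and Alikhani (2022).

**Definition 4.1.** Let $A,B$ be independent, and let $A',B'$ be independent copies of them. The *discrete energy distance* is

$$\varepsilon_{01}(A,B)=2\Pr(A\ne B)-\Pr(A\ne A')-\Pr(B\ne B').$$

**Definition 4.2.** A map $c:\mathcal D\to\mathcal D$ is a *coarsening function* if its image is finite and has smaller cardinality than $\mathcal D$. We write $\varepsilon_c(A,B)=\varepsilon_{01}(c(A),c(B))$.

**The Bound.** Let $\tilde D_1\sim\mathsf T(\theta,C)$ and $\tilde D_2\sim\mathsf S(\theta,C)$. As in the original statement, assume $\tilde D_1,\tilde D_2,U$ are pairwise independent.

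**Theorem 4.1** (Sicilia and Alikhani, 2022). *For every $\theta$, coarsening function $c$, and $\ell\in[L]$,*

$$\mathbf{TD}^\ell_{\mathsf T}(\theta)\le\gamma+\varphi+\mathbf{TD}^\ell_{\mathsf S}(\theta)+\sqrt{\varepsilon_c(\tilde D_1,\tilde D_2)\times\delta},\tag{1}$$

*where*

$$\begin{aligned}
\gamma&=\sum_{i=1}^2\mathbf E\big[|h_\ell(c(\tilde D_i),U)-h_\ell(\tilde D_i,U)|\big],\\
\varphi&=\sum_{i=1}^2\mathbf E\big[|g(c(\tilde D_i),U)-h_\ell(D,U)|\big],\\
\delta&=\mathbf E\Big[\sum_{x\in c(\mathcal D)}|g(x,U)-h_\ell(x,U)|\Big],
\end{aligned}$$

*and $g:\mathcal D\times\mathcal U\to[0,1]$ is chosen to minimize $\varphi$.*

Appendix A proves Eq. (1) for every $g$, so the existence of a minimizer plays no role.

### 4.2 What Becomes Simpler

**Three Vectors.** Let $p_1,p_2$ list the cluster probabilities in the two environments. Let $w$ list, cluster by cluster, the mean disagreement between $g$ and $h_\ell$. The proof has three steps:

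1. *The energy equals $\|p_1-p_2\|^2$.* This is one line of algebra, and it is the main saving. It replaces Lemmas B.1–B.3 of the original paper, along with their characteristic functions, multiple integrals, dominated convergence, and transfer from $\mathbb R^d$ to general sets. (Lemma B.3 is printed without the squares, but the squared form is the one used there.)
2. *Each test divergence is $\langle w,p_i\rangle$, up to its share of $\gamma+\varphi$.* One decomposition serves both environments. It replaces a chain of four inequalities that treats source and target differently.
3. *Cauchy–Schwarz bounds $\langle w,p_1-p_2\rangle$.* Because $U$ has already been averaged out, both vectors are deterministic. The stated $\delta$ then comes from $w(x)^2\le w(x)$.

**The Unobserved Term $\delta$.** Let $k=|c(\mathcal D)|$ be the number of clusters. The proof also shows that $\delta$ in Eq. (1) can be replaced by

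$$\delta\,(1-\delta/k),\quad\text{which is at most } k/4\tag{2}$$

(see Appendix A.3). With this replacement, the last term of the bound is at most $\frac12\sqrt{k\,\varepsilon_c(\tilde D_1,\tilde D_2)}$, whatever the test.

## 5 Examples

**Example (The Constant is Sharp).** Fix $k\ge2$. Take $\mathcal D=\{1,\dots,k+1\}$, $c(d)=\min(d,k)$, and $h_\ell(d,u)=1\{d=1\}$, with $C$ and $U$ constant. Let $D=2$ and $\tilde D_1=1$, and let $\tilde D_2$ be uniform on $\{2,\dots,k\}$. Then $g\equiv0$ is a minimizer, and

$$\gamma=\varphi=\mathbf{TD}^\ell_{\mathsf S}=0,\qquad \mathbf{TD}^\ell_{\mathsf T}=\delta=1,\qquad \varepsilon_c=\frac{k}{k-1}.$$

Eq. (1) reads $1\le\sqrt{k/(k-1)}$. So the square root cannot be multiplied by any universal constant below $1$. With the replacement in Eq. (2), equality holds for every $k$.

**Example (Independence from $U$ is Needed).** Take $\mathcal D=\{0,1,2\}$ and $c(d)=\min(d,1)$. Let $C=D=U$ be a single fair bit, and let $h_\ell(d,u)=1\{d=u\}$ test for an exact match with the reference. Set $\tilde D_1=1-C$, and let $\tilde D_2$ be a fair bit independent of $C$. Among $\tilde D_1,\tilde D_2,U$, only the pair $(\tilde D_1,U)$ is dependent.

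With $g\equiv1$ we have $\gamma=\varphi=\varepsilon_c=0$. Yet $\mathbf{TD}^\ell_{\mathsf T}=1$ and $\mathbf{TD}^\ell_{\mathsf S}=1/2$, so Eq. (1) fails. The assumption therefore matters for tests in which $U$ is a reference dialogue.

## 6 Conclusion

The LEATHER adaptation bound is the Cauchy–Schwarz inequality for two vectors indexed by clusters. One vector records how the generated dialogue has shifted, and the other records where the test disagrees with the comparison function $g$. This view gives a short proof of the full theorem and a sharper constant for each number of clusters.

## A Proofs

We prove the general bound first and then specialize it to dialogue. No cited result is used.

### A.1 Setup

Let $X_1,X_2\in\mathcal X$ and $U\in\mathcal U$ be pairwise independent random variables. Let $S_1,S_2\in[0,1]$ be random variables, which may depend on these in any way. Let $c$ be a coarsening function on $\mathcal X$ with image $\Omega$, and put $Z_i=c(X_i)$. For any $f,g:\mathcal X\times\mathcal U\to[0,1]$, define

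$$\begin{aligned}
R_i&=\mathbf E\big[|S_i-f(X_i,U)|\big],\\
\varphi_i&=\mathbf E\big[|S_i-g(Z_i,U)|\big],\\
\gamma_i&=\mathbf E\big[|f(Z_i,U)-f(X_i,U)|\big],
\end{aligned}$$

and set $\varphi=\varphi_1+\varphi_2$ and $\gamma=\gamma_1+\gamma_2$. In the finite-dimensional Euclidean space $\mathbb R^\Omega$, define the vectors

$$p_i(x)=\Pr(Z_i=x),\qquad w(x)=\mathbf E\big[|g(x,U)-f(x,U)|\big].$$

### A.2 The General Bound

**Theorem A.1.** *In this setting,*

$$|R_1-R_2|\le\gamma+\varphi+\|w\|\sqrt{\varepsilon_c(X_1,X_2)}.\tag{3}$$

*Proof.* **Step 1.** Independent draws from mass functions $p$ and $q$ coincide with probability $\sum_x p(x)q(x)=\langle p,q\rangle$. Hence

$$\varepsilon_c(X_1,X_2)=2\big(1-\langle p_1,p_2\rangle\big)-\big(1-\|p_1\|^2\big)-\big(1-\|p_2\|^2\big)=\|p_1-p_2\|^2.\tag{4}$$

**Step 2.** For $i=1,2$, write

$$S_i-f(X_i,U)=\big[S_i-g(Z_i,U)\big]+\big[g(Z_i,U)-f(Z_i,U)\big]+\big[f(Z_i,U)-f(X_i,U)\big].$$

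The left side has mean absolute value $R_i$. The first and last brackets have mean absolute values $\varphi_i$ and $\gamma_i$. Since $Z_i$ is independent of $U$, the middle bracket has mean absolute value $\sum_x p_i(x)w(x)$. The triangle inequality gives

$$|R_i-\langle w,p_i\rangle|\le\varphi_i+\gamma_i.\tag{5}$$

**Step 3.** By Eq. (5) and Cauchy–Schwarz,

$$|R_1-R_2|\le\gamma+\varphi+|\langle w,p_1-p_2\rangle|\le\gamma+\varphi+\|w\|\,\|p_1-p_2\|.$$

By Eq. (4), this is Eq. (3). ∎

### A.3 Proof of Thm. 4.1 and Other Consequences

**Thm. 4.1.** Take $X_i=\tilde D_i$, $f=h_\ell$, and $S_1=S_2=h_\ell(D,U)$. Then $R_1=\mathbf{TD}^\ell_{\mathsf T}(\theta)$ and $R_2=\mathbf{TD}^\ell_{\mathsf S}(\theta)$, and $\gamma,\varphi$ are as in Thm. 4.1. Since $0\le w(x)\le1$, we have $\|w\|^2\le\sum_x w(x)=\delta$. So Eq. (3) implies Eq. (1). ∎

**The Original General Version.** Thm. B.1 of Sicilia and Alikhani (2022) concerns the setting of Appendix A.1, with $g$ minimizing $\varphi$. It asserts

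$$R_1\le\gamma+\varphi+R_2+\sqrt{\varepsilon_c(X_1,X_2)\times\delta'},$$

where $\delta'$ is printed as $\sum_x|g(x)-f(x)|^2$, with the argument $U$ suppressed. Let $W$ be the random vector with entries $|g(x,U)-f(x,U)|$. One can read $\delta'$ as $\mathbf E[\|W\|^2]$, or as the smaller quantity $(\mathbf E\|W\|)^2$ reached at the end of their proof. Since $w=\mathbf E[W]$, convexity gives

$$\|w\|^2\le(\mathbf E\|W\|)^2\le\mathbf E\big[\|W\|^2\big].$$

So Eq. (3) implies the theorem under both readings. ∎

**The Refinement in Eq. (2).** The entries of $p_1-p_2$ sum to zero. Therefore $\langle w,p_1-p_2\rangle$ is unchanged when we subtract the average $\delta/k$ from every entry of $w$. Doing so before applying Cauchy–Schwarz in Step 3 replaces $\|w\|^2$ by

$$\sum_{x\in\Omega}\big(w(x)-\delta/k\big)^2=\|w\|^2-\delta^2/k\le\delta(1-\delta/k)\le k/4.\qquad∎$$
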